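# Shortfall Guarantees for Data-Driven Portfolios in Reversible Markets without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known shortfall guarantee for portfolios computed directly from historical data assumes independent returns. This paper replaces independence by a symmetry: returns are driven by a hidden, stationary, reversible Markov chain, which may mix arbitrarily slowly or not at all. Fix the number of assets and the number of discarded observations. We prove that the next-period shortfall probability, averaged over $L$ consecutive look-back lengths, tends to zero as $L$ grows, uniformly over all such markets and all selection rules. The same holds for convex scenario programs whose constraints come from a fixed semialgebraic family. The proof rests on a uniform law of large numbers that compares the past with the future, with weight proportional to $1/j$ at lag $j$. Our rates are far too slow for numerical use, and part of this loss is unavoidable: with $n$ assets, a look-back of $e^{c\sqrt n}$ periods can be necessary. For unrestricted convex constraints, the guarantee fails already with two variables.

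*Key words:* Scenario design, Portfolio optimization, Reversible Markov chains, Stochastic volatility, Uniform laws of large numbers, Value-at-Risk.

## 1 Preliminaries

Let $r(t)\in\mathbb R^n$ collect the returns of $n$ assets over period $t\in\mathbb Z$. A portfolio $x\in\mathbb R^n$, with $\mathbf 1^\top x=1$, has a *shortfall* at level $\gamma$ in period $t$ if $r(t)^\top x<\gamma$. We use the following model.

**Assumption 1 (Reversible market)** *There is a stationary Markov chain $\{X_t\}$ on a standard Borel space such that $(X_0,X_1)$ and $(X_1,X_0)$ have the same law. Given the whole chain, the $r(t)$ are independent, and $r(t)$ has law $K(X_{t-1},X_t;\cdot)$ for a fixed kernel $K$.* ★

The chain is not observed, and neither its law nor $K$ is known. No moment, density, ergodicity or mixing condition is imposed.

The model contains iid returns, two-regime switching models, and the multifractal model of [8]. It also contains stochastic volatility models driven by independent stationary scalar diffusions. Since $K$ need not be symmetric, price and volatility shocks may be correlated, and the returns themselves need not be time-reversible. GARCH models are not covered in general.

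**Assumption 2** *The admissible portfolios form a nonempty polytope $\mathcal X$.* ★

Calafiore [6] proposed to discard $q$ out of $N$ observed returns and to maximize the worst remaining portfolio return. For iid returns, he bounded the expected shortfall probability by $q/N+O(n/N+\sqrt{n\ln(q+n)/N})$, using the theory of scenario programs with discarded constraints [5,9]. His experiments apply the method in a sliding horizon to market data, where independence is only an approximation. This raises the question of whether any distribution-free guarantee survives when the persistence of the market is unknown.

Existing theory does not answer it. Scenario bounds are available under exchangeability [7] and under finite-range dependence [22]. Uniform laws of large numbers hold at a rate set by mixing coefficients [19], or for each ergodic process separately, with no common rate [1]. Bounds for conformal prediction of time series likewise involve mixing, switch or functional dependence coefficients [2,17,20,21]. Such bounds give little when the memory of the market is as long as the data window. Feedback methods [14] control the long-run error frequency on arbitrary sequences, but they change the procedure and may quote an infinite loss level.

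We show that reversibility alone suffices. To our knowledge, this is the first guarantee for scenario programs that is uniform over a class of serially dependent processes with no rate of decay of dependence. The mechanism is that widely separated *time scales* play the role of independent samples.

## 2 Portfolio allocation as a scenario program

### 2.1 Selection rules and shortfall probability

A *selection rule* examines $r(1-N),\dots,r(0)$, discards at most $q<N$ dates, and retains the set $\mathcal I$ of the others. The portfolio and its level are

$$
(x^*,\gamma^*)=\arg\max_{x\in\mathcal X,\ \gamma}\ \gamma\quad\text{subject to: } r(t)^\top x\ge\gamma,\ t\in\mathcal I, \tag{1}
$$

with ties broken lexicographically. Any measurable rule is allowed, including all those of [6]. The expected shortfall probability with look-back $N$ is

$$
V_N=\mathbb P\{r(1)^\top x^*<\gamma^*\}.
$$

### 2.2 Semialgebraic programs

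The arguments apply to more general programs. Let $\xi_t\in\mathbb R^p$ be observations that satisfy Assumption 1 in place of $r(t)$. Fix a set $\mathcal S\subseteq\mathbb R^d\times\mathbb R^p$, and say that a decision $u$ *violates* $\xi$ if $(u,\xi)\in\mathcal S$. The set $\mathcal S$ is *semialgebraic* if membership is determined by the signs of finitely many polynomials.

Decisions lie in a convex set $\mathcal U\subseteq\mathbb R^d$. They are ordered by a convex cost and then lexicographically; we write $\prec$ for this order.

**Assumption 3** *The set $\mathcal S$ is semialgebraic, and each set $\{u:(u,\xi)\notin\mathcal S\}$ is convex. For every nonempty finite set of observations, there is a least decision in $\mathcal U$ that violates none of them.* ★

We call that decision the *solution* for the set. Then $V_N$ is the probability that the solution for the retained observations violates $\xi_1$. Problem (1) is the case $u=(x,\gamma)$, $d=n+1$, with cost $-\gamma$ and $\mathcal S=\{r^\top x<\gamma\}$. This $\mathcal S$ depends only on $n$. Second-order cone constraints and linear matrix inequalities of fixed size are also semialgebraic.

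## 3 Shortfall probability in reversible markets

We begin with the main tool. For probability measures on $\mathbb R^D$, let $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. Let $d_k(\mu,\mu')$ be the same supremum restricted to sets determined by the signs of at most $k$ polynomials of degree at most $k$.

**Lemma 1 (Nearly harmonic measures are nearly invariant)** *For all $D,k$ and $\omega>0$ there is $\delta>0$ with the following property. Let $(X,X')$ have the same law as $(X',X)$, and let $v\mapsto\nu_v$ be any probability kernel into $\mathbb R^D$. Then*

$$
\mathbb E\,\big\|\nu_X-\mathbb E[\nu_{X'}\mid X]\big\|\le\delta
\quad\Longrightarrow\quad
\mathbb E\,d_k(\nu_X,\nu_{X'})\le\omega .
$$
★

**Proof of Lemma 1:** see Appendix A.1.

The number $\delta$ depends neither on the pair nor on the kernel. We will take $\nu_v$ to be the law of distant observations given the current state $v$. The lemma then says that a test of bounded complexity hardly notices a change of starting state.

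Define the harmonic weights $w_j=1/(jH_N)$ for $j=1,\dots,N$, where $H_N=\sum_{j\le N}1/j$. The past and future violation frequencies of a decision are

$$
\hat V^-(u)=\sum_{j=1}^Nw_j1_{\mathcal S}(u,\xi_{1-j}),\qquad
\hat V^+(u)=\sum_{j=1}^Nw_j1_{\mathcal S}(u,\xi_j).
$$

**Theorem 1 (Uniform agreement of past and future)** *For every semialgebraic $\mathcal S$ there is a sequence $\epsilon_{\mathcal S}(N)\to0$ such that every process satisfying Assumption 1 obeys*

$$
\mathbb E\sup_{u\in\mathbb R^d}\big|\hat V^+(u)-\hat V^-(u)\big|\le\epsilon_{\mathcal S}(N). \tag{2}
$$
★

**Proof of Theorem 1:** see Appendix A.2.

For one fixed $u$, the difference in (2) is a truncated ergodic Hilbert transform [11] divided by $H_N$, and it is small for every stationary process. Reversibility is needed for the supremum, which allows the decision to depend on the data.

**Corollary 1 (Discarding by weight)** *Under Assumptions 1 and 2, let $0<\rho\le\eta<1$.*

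1. *If a rule discards dates of total harmonic weight at most $\eta$, then $\mathbb E\,\hat V^+(x^*,\gamma^*)\le\eta+\epsilon_{\mathcal S}(N)$.*
2. *Suppose the rule maximizes $\gamma^*$ within this budget. With probability at least $1-\epsilon_{\mathcal S}(N)/\rho$, we have $\hat V^+(x^*,\gamma^*)\le\eta+\rho$, and $\gamma^*\ge\gamma$ for every $x\in\mathcal X$ and $\gamma$ with $\hat V^+(x,\gamma)\le\eta-\rho$.* ★

Indeed, $\hat V^-(x^*,\gamma^*)\le\eta$, which gives the first statement. By Markov's inequality, the supremum in (2) is at most $\rho$ with the stated probability. On that event every competitor in the second statement has $\hat V^-\le\eta$, so it was available to the rule.

Thus the computed portfolio competes with the best portfolio chosen in hindsight. Corollary 1, however, concerns a weighted average over future periods. Our main result concerns the very next period and uses no weights.

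**Theorem 2 (Next-period shortfall probability)** *Let Assumptions 1 and 3 hold. There is a sequence $\bar\epsilon_{\mathcal S}(L)\to0$, depending only on $\mathcal S$, such that for all $q\ge0$, $N_0\ge q$, $L\ge1$ and all selection rules,*

$$
\frac1L\sum_{N=N_0+1}^{N_0+L}V_N\le(q+1)^{d+1}\,\bar\epsilon_{\mathcal S}(L). \tag{3}
$$

*For problem (1) under Assumption 2, the right side depends only on $n$, $q$ and $L$.* ★

**Proof of Theorem 2:** see Appendix A.3.

**Remark 1 (Sliding horizon)** Suppose the portfolio is recomputed every period, and the oldest $L$ observations are dropped once every $L$ periods. The left side of (3) is the expected shortfall frequency of this scheme. It is also the shortfall probability when the look-back is drawn uniformly from $L$ consecutive values. We do not prove a bound for each individual $N$. ★

**Remark 2 (Rates)** The proof of Lemma 1 iterates exponentials, so Theorems 1 and 2 should be read as qualitative statements. Theorem 1 improves for data of finite precision. Suppose the return vectors in (1) take at most $A\ge3$ values, and let $\epsilon\le1/2$. Then the left side of (2) is at most $\epsilon$ once

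$$
\ln N\ge C\,n\,\epsilon^{-3}\ln(n\ln A/\epsilon),
$$

with $C$ universal. This is shown at the end of Appendix A.2. ★

## 4 Worst-case examples

Stationarity alone gives no guarantee. Take one asset whose return runs cyclically through $M$ decreasing values, from a uniform starting point. This is a stationary Markov chain, and $V_N\ge1-N/M$. The next two examples satisfy Assumption 1.

### 4.1 Many assets

For iid returns and $q=0$, a look-back proportional to $n$ suffices [5,6]. In reversible markets, no polynomial in $n$ does.

**Theorem 3** *Let $n=2m\ge4$ and $0<\alpha<1$. Let $\mathcal X$ consist of the long-only portfolios that put total weight $1/m$ on each of $m$ fixed disjoint pairs of assets. There is a finite-state market satisfying Assumption 1 in which, for $q=0$,*

$$
V_N\ge1-\alpha\qquad\text{whenever}\qquad N+1\le\frac\alpha4\,e^{\sqrt{\alpha m}/2}.
$$
★

**Proof of Theorem 3:** see Appendix A.4.

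The market has $m$ binary factors that switch at different rates. They make the optimal level behave like a binary counter, in the spirit of the Klee–Minty cube [16].

### 4.2 General convex constraints

The iid bounds of [5,9] depend on the program only through its number of variables. The dependence of (3) on $\mathcal S$ cannot be reduced in this way.

**Proposition 1** *For all $L$ and $\alpha>0$ there is a two-variable scenario program, with linear cost and convex polygonal constraints, whose observations form a finite stationary reversible Markov chain and for which, with $q=0$,*

$$
\frac1L\sum_{N=1}^LV_N\ge\frac12-\alpha .
$$
★

**Proof of Proposition 1:** see Appendix A.5.

## 5 Conclusions

The direct data-driven portfolio has a distribution-free shortfall guarantee under reversible dynamics of arbitrary persistence, once the look-back is averaged over a range. The guarantee extends to semialgebraic convex programs, and it has no analogue that depends on the dimension alone. The required look-back can be superpolynomial in the number of assets.

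Two questions remain open: the true growth of the required look-back, and whether the average in (3) can be removed.

## A Appendix: proofs

All suprema below are of jointly Borel functions over Euclidean parameters. They are universally measurable and have measurable near-maximizers [4, Ch. 7].

We use two standard facts. First, projections of semialgebraic sets are semialgebraic, and a semialgebraic family has finite Vapnik–Chervonenkis (VC) dimension [3,18]. Second, for independent $\zeta_1,\dots,\zeta_s$ and a class of sets of VC dimension at most $\mathsf v\ge1$, symmetrization and chaining [18] give

$$
\mathbb E\sup_A\Big|\frac1s\sum_{i=1}^s\big(1_A(\zeta_i)-\mathbb P\{\zeta_i\in A\}\big)\Big|\le C_0\sqrt{\mathsf v/s}. \tag{A.1}
$$

### A.1 Proof of Lemma 1

Map each point to the vector of its monomials of degree at most $k$. This reduces the lemma to the case where $d_k$ is defined by $k$ *affine* functions. We prove that case by induction on $D$. For $D=0$ there is nothing to prove.

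Write $\nu=\nu_X$ and $\nu'=\nu_{X'}$. A *cell* of a finite set $\mathcal C$ of affine functions is a nonempty class of points with the same sign vector in $\{-1,0,1\}^{\mathcal C}$. A function *crosses* a cell if its sign is not constant there.

**Step 1: an inequality on ordered sets.** Let $\mu,\mu'$ be probability vectors on a finite ordered set. The *rank interval* of an element $c$ under $\mu$ is $[\mu(<c),\mu(\le c)]$. Its *score* $\psi(c)$ is the mean of $t^2$ over this interval, or the value at its single point if the interval is degenerate. Define $\psi'$ from $\mu'$. If $h$ is the largest absolute difference between the two distribution functions, then

$$
\sum_c(\psi(c)-\psi'(c))(\mu'(c)-\mu(c))\ge h^3/3. \tag{A.2}
$$

To see this, spread each element uniformly over a unit interval. Let $F,F'$ be the resulting continuous distribution functions and let $g=F-F'$. Integration by parts shows that the left side equals

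$$
-\int(F+F')\,g\,dg=\frac12\int g^2\,d(F+F')\ge\frac12\int g^2\,|dg|.
$$

Since $|g|$ travels from $0$ to $h$ and back, the last expression is at least $h^3/3$. This is a version of the area argument used in [12] for symmetric random walks on homeomorphisms of the line.

**Step 2: cells that are rarely crossed.** The following is a standard consequence of random sampling [10,15]. For each $\chi>0$, one can choose a random set $\mathcal C$, of size bounded in terms of $D$ and $\chi$, such that

$$
\mathbb E\sup_{g\ \mathrm{affine}}\nu(\text{union of the cells of }\mathcal C\text{ crossed by }g)\le\chi. \tag{A.3}
$$

Let $T$ consist of an iid sample from $\nu$ and $D+1$ fixed affinely independent points. Put in $\mathcal C$ one equation for each hyperplane spanned by $T$.

Given $g\ne0$, consider the affine functions that at each point of $T$ either vanish or have the sign of $g$. They form a pointed polyhedral cone. Hence $g$ is a positive combination of at most $D+1$ extreme rays $g_i$, each a multiple of a member of $\mathcal C$.

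A cell crossed by $g$ must lie in $\{\min_ig_i<0<\max_ig_i\}$. This set contains no point of $T$, and such sets form a class of VC dimension bounded in terms of $D$. For a large enough sample, (A.1) gives (A.3).

**Step 3: cylinders.** Write $z=(b,y)\in\mathbb R^{D-1}\times\mathbb R$, and scale each affine function so that the coefficient of $y$ is $0$ or $1$. The *walls* of $\mathcal C$ are its members with coefficient $0$ and the pairwise differences of its other members. There are at most $|\mathcal C|^2$ walls, and they depend only on $b$.

Let $\Pi$ be a finite set of affine functions of $b$ that contains the walls of $\mathcal C$. Call its cells in $\mathbb R^D$ *cylinders*. The zero sets of the members of $\mathcal C$ that involve $y$ have a fixed vertical order within each cylinder. So at most $2|\mathcal C|+1$ cells of $\mathcal C$ meet a given cylinder, and they are totally ordered by componentwise comparison of their sign vectors.

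Let $I(z;\mathcal C,\Pi)$ be the rank interval of the cell of $z$, under $\nu$ conditioned on the cylinder of $z$. Its length is the conditional mass of that cell. Enlarging $\mathcal C$ shrinks the interval, as long as $\Pi$ contains the walls. On null cylinders, set $I=\{0\}$.

**Step 4: a test function determined by $X$.** Fix $\eta\in(0,1)$ and $J=\lceil1/\eta\rceil$. Attach independent random seeds to $X$ and $X'$, which preserves the hypotheses. Objects built from $X$ and its seed are unprimed. The same objects built from $X'$ are primed.

Using Step 2 and taking unions, construct

$$
\emptyset=\mathcal C_0\subseteq\mathcal C_1\subseteq\dots\subseteq\mathcal C_J,\qquad|\mathcal C_j|\le k_j,
$$

so that $\mathcal C_{j+1}$ satisfies (A.3) with $\chi=\eta/(2k_j+k)$. The numbers $k_j$ depend only on $D,k,\eta$.

We choose the cylinders by an energy increment argument. For a finite set $\Pi$ of affine functions of $b$, put

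$$
\mathcal E(\Pi)=\int\sum_{c\ \text{cell of }\mathcal C_J}\nu(c\mid\text{cylinder of }z)^2\,\nu(dz),\qquad
e(m)=\mathbb E\sup_{|\Pi|\le m}\mathcal E(\Pi).
$$

The function $e$ is nondecreasing with values in $[0,1]$. Let $m_0=(2k_J+k)^2$ and $\eta_1=3^{-k_J}\eta^2$. Some $m$ between $m_0$ and $\bar m=3^{\lceil1/\eta_1\rceil}m_0$ satisfies $e(3m)-e(m)\le\eta_1$.

Choose $\Pi_0$, of size at most $m$, with energy within $\eta_1$ of the supremum. Let $\Pi$ be $\Pi_0$ together with the walls of $\mathcal C_J$.

The functions $|I(z;\mathcal C_j,\Pi)|-|I(z;\mathcal C_{j+1},\Pi)|$ are nonnegative, and their sum over $j<J$ is at most one. We can therefore fix a deterministic $j<J$ for which this function, denoted $\Delta(z)$, satisfies

$$
\mathbb E\int\Delta\,d\nu\le\eta. \tag{A.4}
$$

Let $\psi(z)$ be the score of $I(z;\mathcal C_j,\Pi)$.

Finally, take $\delta\le\eta$ small enough for the induction hypothesis to apply to the marginals of $b$, with $3\bar m$ functions and accuracy $\eta$. This choice depends only on $D,k,\eta$. Any $[0,1]$-valued function $f$ determined by $X$ and its seed then satisfies

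$$
\Big|\mathbb E\int f\,d(\nu'-\nu)\Big|\le\eta. \tag{A.5}
$$

**Step 5: passing to a common decomposition.** Choose a set $\mathcal G$ of $k$ affine functions that attains $d_k(\nu,\nu')$ to within $\eta$. Put

$$
\mathcal C_*=\mathcal C_j\cup\mathcal C_j'\cup\mathcal G,\qquad
\Pi_*=\Pi_0\cup\Pi_0'\cup\mathrm{walls}(\mathcal C_J\cup\mathcal C_J'\cup\mathcal G).
$$

Then $\Pi_*$ contains $\Pi$ and $\Pi'$, and $|\Pi_*|\le3m$. Let $\beta$ be the total variation distance between $\nu$ and $\nu'$ on the cylinders of $\Pi_*$. By induction, $\mathbb E\beta\le\eta$.

Define two functions that are constant on each cylinder of $\Pi_*$:

- $a(z)$ is the total variation distance between two laws of the $\mathcal C_J$-cell under $\nu$, one conditioned on the $\Pi$-cylinder of $z$ and the other on its $\Pi_*$-cylinder.
- $c(z)$ is the $\nu$-mass of the cells of $\mathcal C_{j+1}$ crossed by a member of $\mathcal C_*$, conditioned on the $\Pi_*$-cylinder of $z$.

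Set both to one on $\nu$-null cylinders. There are at most $3^{k_J}$ cells of $\mathcal C_J$, so Cauchy–Schwarz and the orthogonality of conditional expectations give

$$
\mathbb E\int a\,d\nu\le\tfrac12\Big(3^{k_J}\,\mathbb E[\mathcal E(\Pi_*)-\mathcal E(\Pi)]\Big)^{1/2}\le\tfrac12(3^{k_J}\cdot2\eta_1)^{1/2}\le\eta .
$$

Since $|\mathcal C_*|\le2k_j+k$, (A.3) gives $\mathbb E\int c\,d\nu\le\eta$.

Let $\psi_*(z)$ be the score of $I_*=I(z;\mathcal C_*,\Pi_*)$. We claim that, at every point,

$$
|\psi-\psi_*|\le2(\Delta+2a+c). \tag{A.6}
$$

This is trivial on null cylinders. Elsewhere, write $\tilde I_i=I(z;\mathcal C_i,\Pi_*)$, so that $I_*\subseteq\tilde I_j$.

If no member of $\mathcal C_*$ crosses the $\mathcal C_{j+1}$-cell of $z$, that cell lies in the $\mathcal C_*$-cell of $z$, and $|I_*|\ge|\tilde I_{j+1}|$. Otherwise $|\tilde I_{j+1}|\le c$. In both cases,

$$
|\tilde I_j|-|I_*|\le|\tilde I_j|-|\tilde I_{j+1}|+c\le\Delta+a+c .
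$$

The endpoints of $\tilde I_j$ and $I(z;\mathcal C_j,\Pi)$ differ by at most $a$. So the endpoints of $I_*$ and $I(z;\mathcal C_j,\Pi)$ differ by at most $\Delta+2a+c$. A score changes by at most twice this amount, which proves (A.6).

The expected integral of $\Delta+2a+c$ is at most $4\eta$ under $\nu$. Under $\nu'$ it is at most $8\eta$: (A.5) adds $\eta$ for $\Delta$, and changing the cylinder masses adds at most $3\,\mathbb E\beta$ for $2a+c$. Hence

$$
\mathbb E\int|\psi-\psi_*|\,d(\nu+\nu')\le24\eta. \tag{A.7}
$$

Let $\psi_*'$ be the score defined from $\nu'$, $\mathcal C_*$ and $\Pi_*$. The estimates used only the size of $\mathcal G$, so by symmetry (A.7) also holds for $\psi'$ and $\psi_*'$.

**Step 6: conclusion.** By (A.5) and the symmetry of $(X,X')$, we have $\mathbb E\int(\psi-\psi')\,d(\nu'-\nu)\le2\eta$. With (A.7), this yields

$$
\mathbb E\int(\psi_*-\psi_*')\,d(\nu'-\nu)\le50\eta .
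$$

For a cylinder $Q$ of $\Pi_*$, let $m_Q=\min\{\nu(Q),\nu'(Q)\}$. If $m_Q>0$, let $h_Q$ be the largest difference between the two conditional distribution functions on the ordered $\mathcal C_*$-cells of $Q$.

Rescaling both measures to have mass $m_Q$ on each $Q$ changes the last integral by at most $2\beta$. Applying (A.2) in each cylinder therefore gives

$$
\mathbb E\sum_Qm_Qh_Q^3\le156\eta .
$$

Within $Q$, the cells of $\mathcal G$ form at most $2k+1$ intervals of the order. The conditional total variation distance on them is thus at most $(2k+1)h_Q$. Hölder's inequality now gives

$$
\mathbb E\,d_k(\nu,\nu')\le2\eta+(2k+1)(156\eta)^{1/3}.
$$

This is at most $\omega$ for small $\eta$. □

### A.2 Proof of Theorem 1

Fix integers $s\ge1$ and $R\ge2$, and a number $\rho\in(0,1]$. Let $\tau_1,\dots,\tau_s$ be independent geometric variables on $\{1,2,\dots\}$, independent of the data, with success probabilities $\rho_i=\rho R^{-i}$. Put $t_i=\tau_1+\dots+\tau_i$, and define

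$$
\Gamma(\zeta^+,\zeta^-)=\sup_u\Big|\frac1s\sum_{i=1}^s\big(1_{\mathcal S}(u,\zeta_i^+)-1_{\mathcal S}(u,\zeta_i^-)\big)\Big| .
$$

We first bound $\mathbb E\Gamma$ at $\zeta_i^+=\xi_{t_i}$ and $\zeta_i^-=\xi_{1-t_i}$.

The function $\Gamma$ takes finitely many values in $[0,1]$, and its level sets are semialgebraic. So there is $k=k(\mathcal S,s)$ such that $\Gamma$ and $\mathcal S$ are each determined by the signs of fewer than $k$ polynomials of degree at most $k$.

Given $\omega>0$, take $R$ so large that Lemma 1 holds with $\delta=1/R$, for this $k$, in all dimensions up to $\max\{ps,d+1\}$.

**Step 1: separating the time scales.** Let $P$ be the transition kernel of the chain. Given $X_0=v$, let $\lambda^+_{i,v}$ be the law of $\xi_{\tau_i}$, and let $\nu^i_v$ be the law of

$$
(\xi_{\tau_i},\ \xi_{\tau_i+\tau_{i+1}},\ \dots,\ \xi_{\tau_i+\dots+\tau_s}).
$$

By memorylessness, the law of this tuple conditioned on $\tau_i>1$ is $(P\nu^i)_v$. Hence $\|\nu^i_v-(P\nu^i)_v\|\le\rho_i$, and therefore $\|\nu^i_v-(P^t\nu^i)_v\|\le t\rho_i$.

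The pair $(X_0,X_{\tau_i})$ is symmetric, and $\rho_{i+1}\mathbb E\tau_i=1/R$. Lemma 1 gives

$$
\mathbb E\,d_k\big(\nu^{i+1}_{X_0},\nu^{i+1}_{X_{\tau_i}}\big)\le\omega,\qquad i<s. \tag{A.8}
$$

A sample from $\nu^i_{X_0}$ is obtained by running the chain for $\tau_i$ steps, recording the last observation, and drawing the remaining entries from $\nu^{i+1}_{X_{\tau_i}}$. Suppose we draw these remaining entries from $\nu^{i+1}_{X_0}$ instead. With all other arguments held fixed, $\Gamma$ depends on them through the signs of at most $k$ polynomials. By (A.8), $\mathbb E\Gamma$ changes by at most $\omega$.

Make this replacement for $i=1,\dots,s-1$ in turn. The $\zeta_i^+$ become independent given $X_0$, with laws $\lambda^+_{i,X_0}$.

The past and the future are independent given $X_0$. Read backwards, the past satisfies Assumption 1 with the arguments of $K$ exchanged. So the same replacements apply to $\zeta^-$, and produce the laws $\lambda^-_{i,v}$ of $\xi_{1-\tau_i}$ given $X_0=v$.

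All $2s$ entries are now conditionally independent. Let $\mathsf v\geq1$ bound the VC dimension of the sets $\mathcal S_u=\{\xi:(u,\xi)\in\mathcal S\}$. By (A.1), the original expectation satisfies

$$
\mathbb E\Gamma\le2(s-1)\omega+2C_0\sqrt{\mathsf v/s}+\max_i\mathbb E\sup_u\big|\lambda^+_{i,X_0}(\mathcal S_u)-\lambda^-_{i,X_0}(\mathcal S_u)\big|. \tag{A.9}
$$

**Step 2: comparing the two directions.** Fix $i$. For each state $v$, choose $\theta(v)=(u(v),\sigma(v))$, where $u(v)$ nearly attains the last supremum and $\sigma(v)=\pm1$ is the sign of the difference. Put $f((u,\sigma),\xi)=\sigma1_{\mathcal S}(u,\xi)$.

Up to an arbitrarily small error, the expected supremum equals

$$
\mathbb Ef(\theta(X_0),\xi_{\tau_i})-\mathbb Ef(\theta(X_0),\xi_{1-\tau_i})
=\mathbb Ef(\theta(X_{1-\tau_i}),\xi_1)-\mathbb Ef(\theta(X_{\tau_i}),\xi_1),
$$

where the equality follows from stationarity.

Let $\mu_v$ be the law of $\theta(X_{\tau_i-1})$ given $X_0=v$. Given $(X_0,X_1,\xi_1)$, the variable $\theta(X_{\tau_i})$ has law $\mu_{X_1}$. By reversibility, $\theta(X_{1-\tau_i})$ has law $\mu_{X_0}$.

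The difference is therefore at most $2\,\mathbb E\,d_k(\mu_{X_0},\mu_{X_1})$. Since $\|\mu_v-(P\mu)_v\|\le\rho_i\le1/R$, Lemma 1 bounds this by $2\omega$. For every $\rho$, (A.9) becomes

$$
\mathbb E\Gamma\le2s\omega+2C_0\sqrt{\mathsf v/s}. \tag{A.10}
$$

**Step 3: harmonic weights.** For $N\ge2$, let $\ln\rho$ be uniform on $[-\ln N,0]$. Then

$$
\mathbb P\{\tau_i=j\}\le\frac1{\ln N}\int_0^1(1-a)^{j-1}da=\frac1{j\ln N},
$$

$$
\mathbb P\{\tau_i>N\}\le\mathbb E\min\Big\{1,\frac{R^i}{\rho N}\Big\}\le\frac{1+s\ln R}{\ln N}.
$$

Since $\ln N\le H_N\le1+\ln N$, the law of $\tau_i$ is within $(2+s\ln R)/\ln N$ of $w$ in total variation.

Given $\rho$, shifting $\tau_i$ by $t$ changes its law by at most $t\rho_i$. Hence the laws of $t_i$ and $\tau_i$ differ by at most $\sum_{a<i}\rho_i/\rho_a\le2/R$.

Average (A.10) over $\rho$, and move the average over the lags inside the supremum by Jensen's inequality. The left side of (2) is then at most

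$$
2C_0\sqrt{\mathsf v/s}+2s\omega+\frac4R+\frac{2(2+s\ln R)}{\ln N}. \tag{A.11}
$$

Choose $s$ large, then $\omega$ small, then $R$ large, and finally $N$ large. None of these choices depends on the process. □

*The bound in Remark 2.* Suppose all $\nu_v$ in Lemma 1 are supported on one set of $M$ points, and let $\bar\nu=\mathbb E[\nu'\mid X]$. The expected relative entropy of $\nu'$ with respect to $\bar\nu$ equals $\mathbb E[\mathrm{Ent}(\bar\nu)-\mathrm{Ent}(\nu)]$. By the continuity bound for entropy, this is at most $\delta\ln(eM/\delta)$. Pinsker's inequality gives

$$
\mathbb E\|\nu-\nu'\|\le\delta+\sqrt{\tfrac12\,\delta\ln(eM/\delta)} .
$$

In Step 1 we have $M\le A^s$. In Step 2 we may choose $u(v)$ from fixed representatives of the half-space traces on the $A$ possible returns, so $M\le2(A+1)^{n+1}$. Take $s$ of order $n/\epsilon^2$ and $\omega=\epsilon/(8s)$. Then $R$ can be polynomial in $n\ln A/\epsilon$, and (A.11) gives the claim.

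### A.3 Proof of Theorem 2

Let $u$ be the solution for some set of observations. The set $\{u'\in\mathcal U:u'\prec u\}$ is convex. By Helly's theorem, there is a nonempty subset of at most $d$ observations such that every $u'\prec u$ violates one of them. Call such a subset a *basis*.

**Step 1: random thinning.** We use the device of Clarkson and Shor [10]. Mark each date independently with probability $\theta=1/(q+1)$. Let $u_t$ be the solution for the marked dates in $\{1,\dots,t\}$. Before the first marked positive date, let $u_t$ be the solution at that date.

The sequence $u_t$ is nondecreasing, and $u_t$ satisfies all marked constraints in $\{1,\dots,t\}$. Call $t$ a *mistake* if $t$ is marked and $u_{t-1}$ violates $\xi_t$. At a mistake, $u_{t-1}\prec u_t$.

Apply the given selection rule to $\xi_1,\dots,\xi_N$. Suppose that a basis of its solution is marked, that no discarded date is marked, and that $N+1$ is marked. Given the data, this has probability at least $\theta^{d+1}(1-\theta)^q\ge\theta^{d+1}/e$. On this event $u_N$ equals the solution produced by the rule. By stationarity,

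$$
V_N\le e(q+1)^{d+1}\,\mathbb P\{N+1\text{ is a mistake}\}. \tag{A.12}
$$

**Step 2: choosing scales.** Group the observations, together with their marks, into consecutive blocks of length $\ell$. The blocks satisfy Assumption 1, with the chain sampled every $\ell$ steps. The relation "$u$ violates some marked observation in the block" is semialgebraic and depends only on $\mathcal S$ and $\ell$.

Fix $\epsilon>0$. By Theorem 1 there is $M(\ell)\ge2$ such that the bound in (2), for this relation and $M(\ell)$ blocks on each side, is at most $\epsilon$. Set

$$
\ell_0=1,\qquad\ell_{a+1}=M(\ell_a)\,\ell_a,\qquad a=0,\dots,d.
$$

These numbers depend only on $\mathcal S$ and $\epsilon$.

At a mistake $t$, choose a basis $B_t$ of $u_t$. As $|B_t|\le d$, one of the $d+1$ intervals $[\ell_a,\ell_{a+1})$ contains no age $t-t'$ with $t'\in B_t$. Call the least such $a$ the *type* of the mistake. Let $p_a(t)$ be the probability that $t$ is a mistake of type $a$.

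**Step 3: counting mistakes.** Fix $a$ and $i\ge\ell_{a+1}$. Consider the blocks

$$
(i+(j-1)\ell_a,\ i+j\ell_a],\qquad 1-M(\ell_a)\le j\le M(\ell_a).
$$

The decision $u_i$ violates none of the blocks with $j\le0$.

Suppose $j\ge1$ and $t=i+j\ell_a$ is a mistake of type $a$. Then $u_i\prec u_t$, so $u_i$ violates some $t'\in B_t$. Necessarily $t'>i$, hence $t-t'<\ell_{a+1}$. By the definition of the type, $t-t'<\ell_a$. Thus $u_i$ violates block $j$.

Theorem 1 is uniform over decisions, so it applies to $u_i$. With the harmonic weights on $M(\ell_a)$ lags, it gives

$$
\sum_{j=1}^{M(\ell_a)}w_j\,p_a(i+j\ell_a)\le\epsilon .
$$

Sum this over $i$ in any interval $\mathcal T$ of $L$ positive dates. For $i<\ell_{a+1}$, bound the left side by one. Shifting $\mathcal T$ by at most $\ell_{a+1}$ changes a sum of probabilities by at most $\ell_{a+1}$. Therefore

$$
\sum_{t\in\mathcal T}p_a(t)\le\epsilon L+2\ell_{a+1}.
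$$

Summing over types and using (A.12), the left side of (3) is at most

$$
e(d+1)(q+1)^{d+1}\big(\epsilon+2\ell_{d+1}/L\big).
$$

Taking the infimum over $\epsilon$ defines a sequence $\bar\epsilon_{\mathcal S}(L)$ that tends to zero. □

### A.4 Proof of Theorem 3

Let $h=\frac12\sqrt{\alpha/m}$. Take iid indices $\kappa_t\in\{1,\dots,m\}$ with $\mathbb P\{\kappa_t\le i\}=(1-h)^{m-i}$. The state $X_t\in\{0,1\}^m$ is obtained from $X_{t-1}$ by flipping bit $\kappa_t$. This chain is reversible under the uniform law.

Write $y=mx$, so that $y\ge0$ and $y_{i,0}+y_{i,1}=1$ for each pair $i$. Define the loss

$$
g_t(y)=\sum_{i<\kappa_t}4^{-i}y_{i,X_t(i)}+4^{-\kappa_t}\big(2-y_{\kappa_t,X_t(\kappa_t)}\big).
$$

Since $\mathbf 1^\top x=1$, the formula $r(t)^\top x=-g_t(mx)/(2m)$ is realized by a return vector that depends only on $(X_{t-1},X_t)$.

For $i\le\kappa_t$, let $g_t^i$ be $4^i$ times the sum of the terms of $g_t$ with index at least $i$. Then $0\le g_t^i\le2$.

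Given a window, let $W_i$ be its longest final segment on which $\kappa_t\ge i$. Put

$$
v_i=\min_y\max_{t\in W_i}g_t^i(y),
$$

with $v_i=0$ if $W_i$ is empty. The optimal worst loss over the window is $v_1/4$. Call the window *regular* if, for every $i$, bit $i$ flips at most once in $W_i$.

If bit $i$ does not flip in $W_i$, then $W_{i+1}=W_i$. We can put zero weight on its constant value, so

$$
v_i=v_{i+1}/4. \tag{A.13}
$$

If it flips exactly once, let $a$ be the weight on its final value. The loss $g^i_t$ is

- $1-a+g_t^{i+1}/4$ before the flip,
- $2-a$ at the flip,
- $a+g_t^{i+1}/4$ after the flip, that is, on $W_{i+1}$.

Averaging the last two shows that $v_i\ge1+v_{i+1}/8$. This also holds if $W_{i+1}$ is empty, since $2-a\ge1$. The choice $a=1-v_{i+1}/8$ attains the bound, because the losses before the flip are then at most $3/4$. Hence

$$
v_i=1+v_{i+1}/8. \tag{A.14}
$$

Suppose that $\{1,\dots,N\}$ and $\{1,\dots,N+1\}$ are both regular, and let $\kappa=\kappa_{N+1}$. In the longer window $v_\kappa=1$. In the shorter one, bit $\kappa$ does not flip in $W_\kappa$, so $v_\kappa\le1/2$.

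At each index $i<\kappa$, both windows use the same strictly increasing recursion, (A.13) or (A.14). The optimal worst loss therefore increases strictly. Every optimal solution for the shorter window must then have a shortfall at date $N+1$.

It remains to bound the probability of irregularity. At an index $i\ge2$, it requires that the two latest dates with $\kappa_t\le i$ both have $\kappa_t=i$. This has probability $h^2$ for each window. At index one, it requires a flip of the first bit. Consequently,

$$
V_N\ge1-2mh^2-(N+1)(1-h)^{m-1}\ge1-\frac\alpha2-2(N+1)e^{-\sqrt{\alpha m}/2},
$$

which proves the theorem. □

### A.5 Proof of Proposition 1

By [13], there is a finite connected regular graph of degree at least $L/\alpha$ and girth greater than $2L$. Let the observations be its stationary simple random walk. Label its vertices $1,\dots,M$.

For a vertex $v$, let $F_v$ be the piecewise linear interpolation on $[1,M]$ of

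$$
F_v(a)=Ma^2+\mathrm{dist}(a,v),\qquad a=1,\dots,M.
$$

Its first and second differences are positive, so it is increasing and convex. Minimize $u_2$ over $[1,M]\times\mathbb R$, where observation $v$ imposes $u_1\ge v$ and $u_2\ge F_v(u_1)$.

If $a$ is the largest label among $X_1,\dots,X_N$, the solution is

$$
u_1=a,\qquad u_2=Ma^2+\max_{1\le t\le N}\mathrm{dist}(a,X_t).
$$

For $N\le L$, the path $X_1,\dots,X_{N+1}$ does not backtrack with probability at least $1-\alpha$. It is then a shortest path. If $a=X_j$ with $j\le(N+1)/2$, then $X_{N+1}$ is strictly farther from $a$ than all earlier vertices, and its constraint is violated.

Under a uniformly random labeling, $j$ is uniform on $\{1,\dots,N\}$. The mean of $V_N$ over labelings is thus at least $(1-\alpha)/2$ for each $N\le L$. Some fixed labeling satisfies the stated bound. □
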